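# COUNTING POINT SOURCES IN PARABOLIC OPTIMAL CONTROL WITH MEASURE VALUED DIRECTIONAL SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of point sources in the optimal control of the heat equation with a cost term in $\mathcal M(\Omega_c,L^2(0,T))$ is determined up to constant factors. The setting is the Dirichlet problem in dimension $d\in\{2,3\}$ with separated interior control and observation sets. The desired state is perturbed by Gaussian noise, which may be white or have any finite Sobolev regularity. The optimal control is then almost surely unique and finitely supported. Let the control set be polyhedral of positive dimension, the noise level fixed, and the mean square of the unperturbed desired state bounded. For horizons $T\ge1$ and cost parameters $\alpha\le1$ with $T/\alpha$ large, the number of sources has, with high probability, the exact order $\ln^m(T/\alpha)$, where $m=\min\{\dim\Omega_c,d-1\}$. This is far below the effective dimension of the observations, which is at least of order $T\ln^{m+2}(T/\alpha)$. Without noise, finiteness can fail.

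**Key words.** optimal control, directional sparsity, vector measures, point sources, metric entropy

**AMS subject classifications.** 35K05, 35Q93, 49K20, 49N45, 60G15

## 1. Introduction

We ask how many point sources are used by a minimizer of

$$\tag{1.1a}\tfrac12\|y-y_d\|^2_{L^2(I\times\Omega_o)}+\alpha\|u\|_{\mathcal M(\Omega_c,L^2(I))},$$

where $I=(0,T)$ and the vector measure $u$ drives the heat equation

$$\tag{1.1b}\partial_ty-\Delta y=u\ \text{ in }I\times\Omega,\qquad y=0\ \text{ on }I\times\partial\Omega,\qquad y(0)=0.$$

Kunisch, Pieper, and Vexler [16] introduced this problem as a convex way of choosing both the positions and the time-dependent intensities in

$$\tag{1.2}u=\sum_{i=1}^Nu_i\,\delta_{x_i},\qquad u_i\in L^2(I),\quad x_i\in\Omega_c.$$

They obtain the form (1.2) if the $L^2(I)$ norm of the adjoint state attains the value $\alpha$ at only finitely many points [16, Corollary 2.13]. They describe this case as typical for $\operatorname{dist}(\Omega_c,\Omega_o)>0$ and support the claim by an experiment.

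The number $N$ is an output of the convex problem, and each source is a device to be installed. Over a long horizon the same positions must serve a growing amount of data, so one might expect $N$ to grow like a power of $T$. We show that it does not. Let $y_d=y^\dagger+\sigma\xi$ with Gaussian noise $\xi$ as in section 2.2, a fixed level $\sigma>0$, and $\|y^\dagger\|_{L^2}=\mathcal O(\sqrt T)$. Let $\Omega_c$ be a finite union of simplices, of positive dimension, and let $\Omega_c$ and $\overline{\Omega_o}$ be disjoint subsets of $\Omega$. For $T\ge1$, $\alpha\le1$, and large $T/\alpha$ we prove that, with high probability,

$$\tag{1.3}c\,\ln^m(T/\alpha)\le N\le C\,\ln^m(T/\alpha),\qquad m=\min\{\dim\Omega_c,\,d-1\};$$

see Theorem 5.1. For fixed $T$, the same order holds along any prescribed sequence $\alpha_k\le1/k$ for almost every $y_d\in L^2(I\times\Omega_o)$ in the sense of prevalence; see Corollary 5.2.

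Directional sparsity originates in [13]. We know of no earlier estimate of $N$ for (1.1), but there are several related lines of work. Representer theorems [4, 5] bound the number of atoms of some solution by the number of measurements, which is infinite here. Exact support recovery [8] requires a sparse ground truth and a nondegenerate source condition. In one space dimension, analyticity gives finiteness for a related heat control problem [7], and counting complex zeros gives a logarithmic bound for the nonparametric maximum likelihood estimator of a Gaussian mixture [20]. The closest results are recent sparsity bounds for that estimator in higher dimensions [12, 15]. In particular, the idea that a random perturbation turns a small effective dimension into exact sparsity appears in [15]. The link between active atoms and the derivative of the fitted data is familiar from work on degrees of freedom [18, 21].

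The mixture results concern scalar amplitudes. In (1.2) every source carries a whole time profile, and the effective dimension of the observations is at least of order $T\ln^{m+2}(T/\alpha)$; see Remark 4.2. A bound in terms of that dimension therefore cannot give (1.3).

Our main contribution is an argument which removes the time direction from the count. For a fixed spatial measure, the optimal observation depends linearly on the data, through a Gramian. These Gramians have large effective rank, but the *set* of Gramians has small metric entropy, uniformly in $T$. We subtract the linear response of a nearby Gramian and magnify the remainder. This yields an injective change of variables which hardly moves the data, yet expands volume by a large factor for each source. Data with many sources must therefore be improbable. A separate argument gives the matching lower bound.

Section 2 contains the setting and the deterministic properties of the problem. The upper bound is proved in section 3 and the lower bound in section 4. Section 5 combines them and gives a desired state for which no solution has the form (1.2). Three technical estimates are proved in Appendix A.

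## 2. Analysis

### 2.1. Setting

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, and $\Omega_o$ be bounded Lipschitz domains with $\overline{\Omega_o}\subset\Omega$. Let $\Omega_c\subset\Omega\setminus\overline{\Omega_o}$ be compact and nonempty, and let $T\ge1$ and $\alpha>0$. We write $\mathcal M=\mathcal M(\Omega_c,L^2(I))$ and $Y=L^2(I\times\Omega_o)$. The norm and inner product of $Y$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and the norm of $L^2(I)$ is $\|\cdot\|_I$.

For an integer $m\ge1$ we consider two conditions, in which $\partial\Omega_c$ is the boundary in $\mathbb R^d$.

- $(\mathrm U_m)$ The set $\partial\Omega_c$ is covered by finitely many sets $\Theta_i([0,1]^m)\subset\Omega\setminus\overline{\Omega_o}$, where each $\Theta_i$ is real analytic near $[0,1]^m$.
- $(\mathrm L_m)$ We have $m\le d-1$, and $\Omega_c$ contains a flat $m$-dimensional cube.

Every compact $\Omega_c$ satisfies $(\mathrm U_d)$. A finite union of closed simplices with $\dim\Omega_c\ge1$ satisfies both conditions with $m$ as in (1.3). A closed ball satisfies both with $m=d-1$.

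Positive constants $c,C$ may depend on the geometry and on the numbers $s_0,c_\xi$ in (2.4). Unless stated otherwise, they are independent of $T$, $\alpha$, $\sigma$, and $y^\dagger$.

Let $G(t,z,x)$ be the Dirichlet heat kernel of $\Omega$, extended by zero for $t\le0$.

**LEMMA 2.1.** *We have $0\le G(t,z,x)\le Ce^{-ct}$ for $t\ge\frac12$. For disjoint compact sets $A_1,A_2\subset\Omega$ and all $j$ and $\beta$,*

$$\tag{2.1}|\partial_t^j\partial^\beta_{(z,x)}G(t,z,x)|\le C^{1+2j+|\beta|}(2j+|\beta|)!\,e^{-c|t|}\quad\text{on }\mathbb R\times A_1\times A_2.$$

The proof is given in Appendix A. With the polar decomposition $\mathrm du=u'\,\mathrm d|u|$, the solution of (1.1b) is

$$y(t,z)=\int_{\Omega_c}\int_IG(t-\tau,z,x)\,u'(\tau,x)\,\mathrm d\tau\,\mathrm d|u|(x).$$

We put $Su=y|_{I\times\Omega_o}$. For $x\in\Omega\setminus\overline{\Omega_o}$ and $v\in L^2(I)$, we denote by $K_xv$ the observation generated by $v\delta_x$. Young's convolution inequality and (2.1) give, for each fixed integer $s\ge0$,

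$$\tag{2.2}\|\partial_x^\beta K_x\|_{\mathcal L(L^2(I),H^s(I\times\Omega_o))}\le C^{1+|\beta|}|\beta|!$$

on compact subsets of $\Omega\setminus\overline{\Omega_o}$. In particular, $\|Su\|_{H^s}\le C\|u\|_{\mathcal M}$. In the same way,

$$\tag{2.3}\|\partial_z^\beta y(\cdot,z)\|_I\le C^{1+|\beta|}|\beta|!\,\|u\|_{\mathcal M}\qquad\text{if }z\in A_1,\ \operatorname{supp}u\subset A_2.$$

**LEMMA 2.2.** *If $u$ has finite support and $Su=0$, then $u=0$.*

*Proof.* By (2.3), the map $z\mapsto y(\cdot,z)$ is analytic on $\Omega\setminus\operatorname{supp}u$, which is connected because $d\ge2$. It vanishes on $\Omega_o$. Hence the integrable function $y$ vanishes almost everywhere, and $u=\partial_ty-\Delta y=0$. ∎

### 2.2. Noise

Let $(e_j)$ be an orthonormal basis of $Y$ and let $0<q_j\le1$. We assume that, for some integer $s_0\ge0$,

$$\tag{2.4}\sum_jq_j^{-2}(w,e_j)^2\le c_\xi^2\|w\|^2_{H^{s_0}}\quad\text{for all }w\in H^{s_0}(I\times\Omega_o).$$

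With independent standard normal variables $\gamma_j$, the desired state is

$$\tag{2.5}y_d=y^\dagger+\sigma\xi,\qquad\xi=\sum_jq_j\gamma_je_j,\qquad y^\dagger\in Y,\quad\sigma>0.$$

Put $Z=H^{s_0+3}(I\times\Omega_o)$. Then $Z\subset Y\subset Z'$ and $\|\cdot\|_{Z'}\le\|\cdot\|\le\|\cdot\|_Z$. Cut $I\times\Omega_o$ into $\lceil T\rceil$ time slabs of equal length. On each slab the embedding $H^{s_0+3}\subset H^{s_0}$ is Hilbert–Schmidt, since $3>(d+1)/2$, and $\|w\|_{H^s}^2\le C\|w\|_{L^2}\|w\|_{H^{2s}}$ holds; see [1, Chapters 5 and 6]. Summation over the slabs, together with (2.4) and (2.2), yields

$$\tag{2.6}\sum_jq_j^{-2}\|e_j\|_{Z'}^2\le V:=CT,\qquad\|Su\|_Z^2\le C\|Su\|\,\|u\|_{\mathcal M}.$$

We take $V\ge1$. Both $\xi$ and $\zeta=\sum_jq_j^{-1}\gamma_je_j$ converge almost surely in $Z'$. A centered Gaussian vector $X$ in a Hilbert space with $\mathbb E\|X\|^2\le V$ satisfies $\mathbb E\exp(\|X\|^2/4V)\le\sqrt2$, by diagonalization and Jensen's inequality. Therefore

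$$\tag{2.7}\mathbb P(\mathcal E_\theta)\ge1-3e^{-\theta^2/4},\qquad\mathcal E_\theta=\{\|\xi\|_{Z'}<\theta\sqrt V,\ \|\zeta\|_{Z'}<\theta\sqrt V\}.$$

*Remark 2.3.* White noise corresponds to $q_j=1$ and $s_0=0$. For $s_0\ge3$ one may choose $e_j$ and $q_j$ so that $(q_je_j)$ is an orthonormal basis of $H^{s_0}$. Then $c_\xi=1$, and $\xi\in H^{s_0-3}\subset Y$ almost surely.

### 2.3. Optimality system

To include white noise we drop the constant term of (1.1a), as in [6]. For $f\in Z'$ we consider

$$(\mathcal P)\qquad\min_{u\in\mathcal M}\ j_f(u)=\tfrac12\|Su\|^2-\langle f,Su\rangle+\alpha\|u\|_{\mathcal M}.$$

For $f=y_d\in Y$ this is equivalent to (1.1).

**PROPOSITION 2.4.** *Problem $(\mathcal P)$ has a solution. All solutions $\bar u$ have the same observation $\bar y(f)=S\bar u$ and satisfy*

$$\tag{2.8}\|\bar u\|_{\mathcal M}\le C\alpha\,(\|f\|_{Z'}/\alpha)^4.$$

*A control $u$ is optimal if and only if $p(x)=K_x^*(f-Su)$ satisfies*

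$$\tag{2.9}\|p(x)\|_I\le\alpha\ \text{ on }\Omega_c,\qquad\mathrm du=p\,\mathrm d\nu,$$

*with a finite measure $\nu\ge0$ supported in $\{x\in\Omega_c\mid\|p(x)\|_I=\alpha\}$.*

*Proof.* By (2.6) and Young's inequality,

$$j_f(u)\ge\tfrac\alpha2\|u\|_{\mathcal M}-C\alpha^{-2}\|f\|_{Z'}^4.$$

Since $x\mapsto K_x^*g$ is continuous for each $g\in Z'$, the operator $S\colon\mathcal M\to Z$ is weak-$*$ to weak continuous. The direct method gives existence, and $j_f(\bar u)\le0$ gives (2.8). Convexity implies

$$\tag{2.10}j_f(u)\ge j_f(\bar u)+\tfrac12\|Su-S\bar u\|^2,$$

so the observation is unique. Optimality is equivalent to $\max_{\Omega_c}\|p\|_I\le\alpha$ together with $\langle u,p\rangle=\alpha\|u\|_{\mathcal M}$. As in [16, Theorems 2.11 and 2.12], the equality case of the Cauchy–Schwarz inequality turns this into (2.9) with $\nu=|u|/\alpha$. ∎

From now on $r=f-\bar y(f)$ and $p(x)=K_x^*r$. Thus $p$ is the negative of the adjoint state of [16]. We call $\nu=|\bar u|/\alpha$ a *weight* for $f$ and define

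$$\mathcal A(f)=\{x\in\Omega_c\mid\|p(x)\|_I=\alpha\},\qquad N(f)=\min_{\bar u\text{ optimal}}\#\operatorname{supp}\bar u.$$

Then $N(f)\le\#\mathcal A(f)\le\infty$. By Lemma 2.2 the vectors

$$a_x=K_xp(x),\qquad x\in\mathcal A(f),$$

are linearly independent. In particular, the solution is unique whenever $\mathcal A(f)$ is finite.

The next lemma explains the bound $m\le d-1$ in (1.3). A similar effect of the maximum principle is known in elliptic source identification [9].

**LEMMA 2.5.** *For every $f\in Z'$ we have $\mathcal A(f)\subset\partial\Omega_c$.*

*Proof.* The function $p(\tau,x)=\langle r,G(\cdot-\tau,\cdot,x)\rangle$ is smooth for $x\in\Omega\setminus\overline{\Omega_o}$. It satisfies $\partial_\tau p+\Delta p=0$ and $p(T,\cdot)=0$. Hence

$$\Delta\|p(x)\|_I^2=2\|\nabla p(x)\|_I^2+p(0,x)^2\ge0.$$

Suppose that an interior point of $\Omega_c$ is active. By the strong maximum principle, $\|p\|_I=\alpha$ near this point. There we obtain $\nabla p=0$, then $\partial_\tau p=0$, and finally $p=0$, which is a contradiction. ∎

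### 2.4. Gramians and the value function

For a finite measure $\nu\ge0$ on $\Omega_c$ we define

$$M_\nu=\int K_xK_x^*\,\mathrm d\nu(x),\qquad R_\nu=(\mathrm{Id}+M_\nu)^{-1},\qquad F_\nu=\mathrm{Id}-R_\nu=M_\nu R_\nu.$$

We write $\|\cdot\|_*$ for the norm of $\mathcal L(Z',Z)$. By (2.2), $\|M_\nu\|_*\le C\nu(\Omega_c)$. On $Y$ the operator $M_\nu$ is symmetric and nonnegative, so $R_\nu$ is a contraction there. The formulas $R_\nu=\mathrm{Id}-M_\nu R_\nu=\mathrm{Id}-R_\nu M_\nu$ show that $R_\nu$ acts on both $Z$ and $Z'$ with norm at most $1+\|M_\nu\|_*$. The resolvent identity then gives

$$\tag{2.11}\|F_\nu-F_{\nu_0}\|_*\le(1+\|M_\nu\|_*)(1+\|M_{\nu_0}\|_*)\,\|M_\nu-M_{\nu_0}\|_*.$$

If $\nu$ is a weight for $f$, then $\bar y(f)=M_\nu r$ by (2.9), and hence

$$\tag{2.12}r=R_\nu f,\qquad\bar y(f)=F_\nu f.$$

**LEMMA 2.6.** *Let $f_k\to f$ in $Z'$, and let $\nu_k$ be a weight for $f_k$. Along a subsequence, $\nu_k$ converges weak-$*$ to a weight $\nu$ for $f$, $\|M_{\nu_k}-M_\nu\|_*\to0$, and $p_k\to p$ uniformly on $\Omega_c$.*

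*Proof.* The masses are bounded by (2.8), so a subsequence has a weak-$*$ limit $\nu$. The continuous map $x\mapsto K_xK_x^*$ is a uniform limit of continuous maps with finite-dimensional range. This gives $M_{\nu_k}\to M_\nu$ in norm. By (2.11) and (2.12), $p_k$ converges uniformly to $\tilde p(x)=K_x^*R_\nu f$. In the limit, $\|\tilde p\|_I\le\alpha$ and $\int(\alpha-\|\tilde p\|_I)\,\mathrm d\nu=0$. The control $\mathrm du=\tilde p\,\mathrm d\nu$ has $f-Su=R_\nu f$ and therefore satisfies (2.9). ∎

Consequently $\bar y$ and $p$ depend continuously on $f$, and $\{N\le n\}$ is closed. The set $\{\#\mathcal A\ge n\}$ is a countable union of closed sets, as one sees by prescribing a minimal distance between $n$ active points. All events below are therefore measurable.

The key deterministic fact is that $\Phi(f)=-\min j_f$ is touched from below by a quadratic with Hessian $F_\nu$. The proof uses the quadratic majorization of a norm, which also underlies the equivalence of the group lasso with kernel learning [3, 19].

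**LEMMA 2.7.** *Let $\nu$ be a weight for $f\in Z'$. For all $g\in Y$,*

$$\tag{2.13}\tfrac12(F_\nu g,g)\le\Phi(f+g)-\Phi(f)-(\bar y(f),g)\le\tfrac12\|g\|^2,$$

$$\tag{2.14}\|\bar y(f+g)-\bar y(f)\|\le\|g\|.$$

*Moreover, for $x\in\mathcal A(f)$ and $\varepsilon\ge0$,*

$$\tag{2.15}\bar y(f+\varepsilon a_x)=\bar y(f)+\varepsilon a_x.$$

*Proof.* The upper bound in (2.13) follows from (2.10) and $j_{f+g}(u)=j_f(u)-(g,Su)$. Adding the inequalities (2.10) for $f$ and for $f+g$ gives (2.14).

Let $\mathrm d\bar u=p\,\mathrm d\nu$. The control $\bar u+\varepsilon p(x)\delta_x$ has the residual $r$ for the datum $f+\varepsilon a_x$. It is optimal by (2.9), which proves (2.15).

For the lower bound put $w=R_\nu g$ and $\mathrm du=K_x^*(r+w)\,\mathrm d\nu$. Then $Su=\bar y(f)+M_\nu w$. Since $\|p\|_I=\alpha$ on $\operatorname{supp}\nu$,

$$\alpha\|u\|_{\mathcal M}\le\tfrac12\int\big(\alpha^2+\|p(x)+K_x^*w\|_I^2\big)\,\mathrm d\nu=\alpha\|\bar u\|_{\mathcal M}+\langle r,M_\nu w\rangle+\tfrac12(M_\nu w,w).$$

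We insert this into $j_{f+g}$ and use $f=\bar y(f)+r$ to obtain

$$j_{f+g}(u)\le j_f(\bar u)-(\bar y(f),g)-(M_\nu w,g)+\tfrac12(M_\nu w,w+M_\nu w).$$

The last two terms add up to $-\frac12(F_\nu g,g)$. ∎

## 3. Upper bound

### 3.1. A change of variables

We first consider data whose Gramian is close to a prescribed one.

**PROPOSITION 3.1.** *Fix a finite measure $\nu_0\ge0$ on $\Omega_c$ and numbers $b,\theta\ge1$ and $\Gamma,\eta,\kappa>0$ with*

$$\tag{3.1}2\kappa\eta V\le1,\qquad\kappa\eta\,\Gamma\theta\sqrt V\le\sigma.$$

*Let $\mathcal G$ be the set of all $f$ with $\|f\|_{Z'}\le\Gamma$ that have a weight $\nu$ with*

$$\tag{3.2}1+\|M_\nu\|_*\le b,\qquad\|F_\nu-F_{\nu_0}\|_*\le\eta.$$

*Then, for every integer $n\ge1$,*

$$\tag{3.3}\mathbb P\big(y_d\in\mathcal G,\ \|\zeta\|_{Z'}<\theta\sqrt V,\ \#\mathcal A(y_d)\ge n\big)\le9\,(b/\kappa)^n.$$

*Proof.* The set $\mathcal G$ is closed by Lemma 2.6. Let $\Pi_J$ be the orthogonal projection of $Y$ onto $E_J=\operatorname{span}\{e_1,\dots,e_J\}$. We condition on $(\gamma_j)_{j>J}$ and write $y_d=f_J+g$, where $g=\sigma\sum_{j\le J}q_j\gamma_je_j$. On $E_J$ the vector $g$ has a density

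$$\phi_J(g)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{j\le J}q_j^{-2}(g,e_j)^2\Big).$$

Define $\Psi_J\colon E_J\to E_J$ by

$$\Psi_J(g)=g+\kappa\,\Pi_J\big(\bar y(f_J+g)-F_{\nu_0}(f_J+g)\big).$$

This map is Lipschitz continuous by (2.14).

*Step 1: Injectivity.* Let $f_J+g_1$ and $f_J+g_2$ belong to $\mathcal G$, with weights $\nu_1,\nu_2$ as in (3.2), and put $h=g_2-g_1$. Adding the lower bounds (2.13) at both points gives

$$\big(\bar y(f_J+g_2)-\bar y(f_J+g_1),h\big)\ge\tfrac12\big((F_{\nu_1}+F_{\nu_2})h,h\big)\ge(F_{\nu_0}h,h)-\eta\|h\|^2.$$

Thus $(\Psi_J(g_2)-\Psi_J(g_1),h)\ge\frac12\|h\|^2$. Hence $\Psi_J$ is injective on $\{g\mid f_J+g\in\mathcal G\}$.

*Step 2: The density changes little.* Let $\zeta_J$ be the $J$th partial sum of $\zeta$, and consider the event

$$\mathcal B_J=\{y_d\in\mathcal G,\ \|\zeta_J\|_{Z'}<\theta\sqrt V\}.$$

On this event, (2.12) gives $\Psi_J(g)=g+\Pi_Jw$ with $w=\kappa(F_\nu-F_{\nu_0})y_d$. By (3.1) we have $\|w\|_Z\le\sigma/(\theta\sqrt V)$. Together with (2.6) this implies

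$$\frac{\phi_J(\Psi_J(g))}{\phi_J(g)}=\exp\Big(-\frac{\langle\zeta_J,w\rangle}\sigma-\frac1{2\sigma^2}\sum_{j\le J}q_j^{-2}(w,e_j)^2\Big)\ge e^{-3/2}.$$

By the area formula [11, section 3.3], the integral of $(\phi_J\circ\Psi_J)\,|\det D\Psi_J|$ over a measurable set on which $\Psi_J$ is injective is at most $\int\phi_J=1$. Averaging over $(\gamma_j)_{j>J}$ yields

$$\tag{3.4}\mathbb E\big[\mathbf 1_{\mathcal B_J}\,|\det D\Psi_J(g)|\big]\le e^{3/2}.$$

*Step 3: Each active point expands volume.* By (2.13) and (2.14), the map $g\mapsto\Pi_J\bar y(f_J+g)$ is the Lipschitz continuous gradient of $g\mapsto\Phi(f_J+g)$. By the theorems of Rademacher and Fubini it almost surely has, for all $J$, a symmetric derivative $D_J$ at the realized point. Fix such a realization in the event in (3.3), and a weight $\nu$ for $y_d$ satisfying (3.2). On $E_J$ we have

$$D\Psi_J=\mathrm{Id}+\kappa X+\kappa X',\qquad X=D_J-\Pi_JF_\nu,\qquad X'=\Pi_J(F_\nu-F_{\nu_0}).$$

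The lower bound in (2.13) shows that $X\ge0$. Let $(h_i)$ be an orthonormal eigenbasis of $X'$. The trace norm of $X'$ is

$$\sum_i|(X'h_i,h_i)|\le\eta\sum_i\|h_i\|_{Z'}^2=\eta\sum_{j\le J}\|e_j\|_{Z'}^2\le\eta V.$$

Hence $\kappa(\mathrm{Id}+\kappa X)^{-1/2}X'(\mathrm{Id}+\kappa X)^{-1/2}$ has trace norm at most $\frac12$, and

$$\tag{3.5}\det D\Psi_J\ge\tfrac12\det(\mathrm{Id}+\kappa X).$$

For $x\in\mathcal A(y_d)$ and $\varepsilon>0$, relations (2.14) and (2.15) give

$$\|\bar y(y_d+\varepsilon\Pi_Ja_x)-\bar y(y_d)-\varepsilon a_x\|\le\varepsilon\|a_x-\Pi_Ja_x\|.$$

We apply $\Pi_J$, divide by $\varepsilon$, and let $\varepsilon\to0$ to find

$$\|(D_J-\mathrm{Id})\Pi_Ja_x\|\le\|a_x-\Pi_Ja_x\|.$$

Now choose $n$ active points. Their vectors $a_x$ are linearly independent and do not depend on $J$. For large $J$, their projections therefore span an $n$-dimensional space on which $\|D_Jh-h\|\le\varepsilon_J\|h\|$, where $\varepsilon_J\to0$. On this space,

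$$(Xh,h)\ge(R_\nu h,h)-\varepsilon_J\|h\|^2\ge(b^{-1}-\varepsilon_J)\|h\|^2.$$

The minimax principle, $X\ge0$, and (3.5) show that

$$\liminf_{J\to\infty}\det D\Psi_J\ge\tfrac12(\kappa/b)^n.$$

Since $\zeta_J\to\zeta$, almost every realization in the event in (3.3) belongs to $\mathcal B_J$ for all large $J$. Fatou's lemma applied to (3.4) proves (3.3), because $2e^{3/2}<9$. ∎

### 3.2. Counting the active points

We now need to know how many reference measures $\nu_0$ are required. The next estimate, proved in Appendix A, does not involve $T$.

**LEMMA 3.2.** *Assume $(\mathrm U_m)$ and let $0<\varepsilon\le\frac12$. The set of Gramians $M_\nu$ of measures $\nu\ge0$ on $\partial\Omega_c$ with mass at most one contains an $\varepsilon$-net for $\|\cdot\|_*$ with at most $\exp(C|\ln\varepsilon|^{m+1})$ elements.*

The parameters of the problem enter through

$$\Lambda=\ln\Big(e+T+\frac{\|y^\dagger\|+\sigma}{\min\{\alpha,\sigma\}}\Big).$$

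**THEOREM 3.3.** *Assume $(\mathrm U_m)$ and let $y_d$ be given by (2.4) and (2.5). Then*

$$\mathbb P\big(\#\mathcal A(y_d)\ge n\big)\le C\exp\big(-c\,n^{1+1/m}\big)\qquad\text{for all integers }n\ge C\Lambda^m.$$

*In particular, $(\mathcal P)$ almost surely has a unique solution, which is of the form (1.2).*

*Proof.* Let $\lambda\ge\Lambda$, $\theta=e^\lambda$, and $\Gamma=\|y^\dagger\|+\sigma\theta\sqrt V$. The numbers $V$, $\Gamma/\alpha$, and $\Gamma/\sigma$ are at most $e^{C\lambda}$. On $\mathcal E_\theta$ we have $\|y_d\|_{Z'}\le\Gamma$. By (2.8) and Lemma 2.5, every weight for $y_d$ is then supported in $\partial\Omega_c$ and has mass at most $\rho=e^{C_1\lambda}$.

Choose $b=e^{C_2\lambda}$ so that $1+\|M_\nu\|_*\le b$ for all measures of mass at most $\rho$. Put $\kappa=be^\lambda$ and $\eta=e^{-C_3\lambda}$, with $C_3$ so large that (3.1) holds.

We apply Lemma 3.2 with $\varepsilon=\eta/(b^2\rho)$ and rescale by $\rho$. By (2.11), we obtain at most $\exp(C_4\lambda^{m+1})$ measures $\nu_0$ such that, on $\mathcal E_\theta$, the datum $y_d$ belongs to one of the associated sets $\mathcal G$. Proposition 3.1 and (2.7) give

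$$\mathbb P\big(\#\mathcal A(y_d)\ge n\big)\le3\exp(-e^{2\lambda}/4)+9\exp\big(C_4\lambda^{m+1}-n\lambda\big).$$

For $n\ge2C_4\Lambda^m$ we may take $\lambda=(n/2C_4)^{1/m}$, which proves the estimate. Letting $n\to\infty$ shows that $\mathcal A(y_d)$ is almost surely finite. ∎

## 4. Lower bound

Optimality forces the residual to be small in many directions, while few sources can produce only few distinguishable observations. We compare the two counts. Entropy comparisons of this kind are familiar from instability results for inverse problems [17].

### 4.1. Observable controls

We use the following propagation of smallness for analytic functions. It follows from the local estimate in [22] (see also [2]) by a finite chain of balls. Let $O\subset\mathbb R^d$ be open and connected, let $A\subset O$ be compact, and let $O'\Subset O$ be open and nonempty. Then there is a compact set $A'\subset O$ such that every analytic function $g$ on $O$ with $|\partial^\beta g|\le MC_0^{|\beta|}|\beta|!$ on $A'$ for all $\beta$ satisfies

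$$\tag{4.1}\max_A|g|\le C\|g\|_{L^2(O')}^\vartheta M^{1-\vartheta}.$$

Here $C$ and $\vartheta\in(0,1)$ depend only on $C_0$ and the sets.

**LEMMA 4.1.** *Assume $(\mathrm L_m)$. For every integer $\ell\ge C$ there is a subspace $U_\ell\subset\mathcal M$ of dimension $\lceil T\rceil\ell^{m+2}$ such that*

$$\tag{4.2}\|u\|_{\mathcal M}\le e^{C\ell}\|Su\|\quad\text{for all }u\in U_\ell.$$

*Proof.* After a rigid motion, $Q=[0,h]^m\times\{0\}\subset\Omega_c$ for some $h>0$. Note that $x_d=0$ on $Q$. We take $h$ so small that there are concentric balls with

$$Q\subset B_1\Subset B_2\Subset B_3\Subset\Omega\setminus\overline{\Omega_o}.$$

For $1\le k\le\lceil T\rceil\ell^2$ and $\beta\in\{1,\dots,\ell\}^m$, put $\omega_k=2\pi k/T$ and $\psi_\beta(x)=\prod_{j\le m}\sin(\pi\beta_jx_j/h)$. For real coefficients $c_{k\beta}$ let

$$v=\sum_{k,\beta}c_{k\beta}\sin(\omega_kt)\psi_\beta,\qquad|v|^2:=\int_0^{T/2}\!\!\int_Qv^2=\frac T4\Big(\frac h2\Big)^m\sum_{k,\beta}c_{k\beta}^2.$$

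Fix $\mu\in[0,\ell^2]$, to be chosen below. Let $U_\ell$ consist of the controls $u$ with density $e^{\mu t}v\,\mathbf 1_{(0,T/2)}$ with respect to the $m$-dimensional measure on $Q$. Then $\|u\|_{\mathcal M}\le Ce^{\mu T/2}|v|$.

With $\lambda_{k\beta}^2=\mu-\mathrm i\omega_k+\pi^2h^{-2}\sum_j\beta_j^2$, define

$$\varphi(t,x)=e^{-\mu t}\operatorname{Im}\sum_{k,\beta}c_{k\beta}\,e^{\mathrm i\omega_kt}\cosh(\lambda_{k\beta}x_d)\,\psi_\beta(x).$$

Then $\partial_t\varphi+\Delta\varphi=0$, and $\varphi=e^{-\mu t}v$ on $Q$. Moreover, $|\lambda_{k\beta}|\le C\ell$. The orthogonality of the functions $e^{\mathrm i\omega_kt}$ on $I$ and the Cauchy–Schwarz inequality give, for $x\in B_3$,

$$\|\varphi(\cdot,x)\|_I+\|\nabla\varphi(\cdot,x)\|_I\le e^{C_1\ell}|v|,\qquad|\varphi(T,x)|\le e^{C_1\ell-\mu T}|v|.$$

The constant $C_1$ is independent of $\mu$ and $T$. For the last bound we used $\sum|c_{k\beta}|\le C\ell^{(m+2)/2}|v|$.

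Let $\chi\in C_c^\infty(B_3)$ equal one on $B_2$. Testing (1.1b) with $\chi\varphi$ gives

$$|v|^2=\int_\Omega y(T)\,\chi\varphi(T)-\int_I\!\int_\Omega y\,(2\nabla\chi\cdot\nabla\varphi+\varphi\Delta\chi).$$

Since $u$ vanishes after time $T/2$, Lemma 2.1 yields $|y(T,\cdot)|\le C\|u\|_{\mathcal M}$. With $A=\overline{B_3}\setminus B_2$ we obtain

$$|v|\le Ce^{C_1\ell-\mu T/2}|v|+Ce^{C_1\ell}\max_{z\in A}\|y(\cdot,z)\|_I.$$

Choose $\mu=4C_1\ell/T$. For large $\ell$ we have $\mu\le\ell^2$, and the first term on the right can be absorbed. Thus

$$\|u\|_{\mathcal M}\le Ce^{3C_1\ell}\max_{z\in A}\|y(\cdot,z)\|_I.$$

Finally, we apply (4.1) with $O=\Omega\setminus\overline{B_1}$ and $O'=\Omega_o$ to $g(z)=\int_Iy(t,z)w(t)\,\mathrm dt$, where $\|w\|_I=1$. By (2.3), the maximum above is at most $C\|Su\|^\vartheta\|u\|_{\mathcal M}^{1-\vartheta}$. This proves (4.2). ∎

*Remark 4.2.* By (4.2), the image under $S$ of the unit ball contains a Euclidean ball of radius $e^{-C\ell}$ and dimension $\lceil T\rceil\ell^{m+2}$. Fix $a>0$ and let $T/\alpha$ be large. Any subspace which approximates this image with accuracy $(\alpha/T)^a$ then has dimension at least $c_aT\ln^{m+2}(T/\alpha)$. This is the effective dimension mentioned in the introduction.

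### 4.2. Counting the sources

The observations of a single source obey the following bound, proved in Appendix A.

**LEMMA 4.3.** *For $0<\varepsilon\le\frac12$, the set $\{K_xv\mid x\in\Omega_c,\ \|v\|_I\le1\}$ can be covered by $\exp(CT|\ln\varepsilon|^3)$ balls of radius $\varepsilon$ in $Y$.*

**THEOREM 4.4.** *Assume $(\mathrm L_m)$ and let $y_d$ be given by (2.4) and (2.5). If $L=\ln(\sigma\sqrt T/\alpha)\ge C$, then*

$$\mathbb P\big(N(y_d)\le c\,L^{m+3}\Lambda^{-3}\big)\le C\exp(-c\,L^{m+3}).$$

*Proof.* Note that $L\le\frac32\Lambda$. Let $n=\lfloor c_0L^{m+3}\Lambda^{-3}\rfloor$ with $c_0\in(0,1]$, so that $n\le e^{C\Lambda}$. Put $\theta=e^\Lambda$. On $\mathcal E_\theta$, every solution satisfies $\|\bar u\|_{\mathcal M}\le\alpha e^{C\Lambda}$ by (2.8).

Consider all controls with this bound and at most $n$ sources. We use Lemma 4.3 to approximate the observation of each source within $\alpha/n$. This gives a deterministic set $\mathcal S\subset Y$ with

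$$\ln\#\mathcal S\le CnT\Lambda^3$$

which approximates the observation of every such control within $\alpha$. For $n=0$ we take $\mathcal S=\{0\}$.

Let $W=SU_\ell\subset Z$, which has dimension $D=\lceil T\rceil\ell^{m+2}$. Define $P\colon Z'\to W$ by $(Pf,w)=\langle f,w\rangle$ for all $w\in W$. For $w=Su$ with $u\in U_\ell$, relations (2.9) and (4.2) give

$$|\langle y_d-\bar y(y_d),w\rangle|=|\langle u,p\rangle|\le\alpha e^{C\ell}\|w\|.$$

Therefore, on $\mathcal E_\theta\cap\{N(y_d)\le n\}$ there is $y_0\in\mathcal S$ with

$$\tag{4.3}\|Py_d-Py_0\|\le\alpha(1+e^{C\ell}).$$

We estimate the probability of (4.3) for fixed $y_0$. For $w\in W\setminus\{0\}$, the Cauchy–Schwarz inequality, (2.4), (2.2), and (4.2) imply

$$\operatorname{Var}\langle\xi,w\rangle=\sum_jq_j^2(w,e_j)^2\ge\frac{\|w\|^4}{\sum_jq_j^{-2}(w,e_j)^2}\ge e^{-C\ell}\|w\|^2.$$

The density of $Py_d$ on $W$ is thus at most $(e^{C\ell}/\sigma)^D$. A ball of radius $\rho$ in $W$ has volume at most $(C\rho/\sqrt D)^D$, and $D\ge T$. Hence (4.3) has probability at most $e^{(C_2\ell-L)D}$.

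Take $\ell=\lfloor L/(2C_2)\rfloor$, which is admissible for $L\ge C$. Summation over $\mathcal S$ and (2.7) yield

$$\mathbb P(N(y_d)\le n)\le3\exp(-e^{2\Lambda}/4)+\exp\big(CnT\Lambda^3-cTL^{m+3}\big).$$

A sufficiently small $c_0$ completes the proof. ∎

## 5. Consequences

### 5.1. The exact order

The two bounds match.

**THEOREM 5.1.** *Assume $(\mathrm U_m)$ and $(\mathrm L_m)$, and fix $\sigma,\Gamma_0>0$. There are constants $c,C$, which may also depend on $\sigma$ and $\Gamma_0$, with the following property. Let $T\ge1$, $0<\alpha\le1$, and $T/\alpha\ge C$. Let $y_d$ be given by (2.4) and (2.5) with $\|y^\dagger\|\le\Gamma_0\sqrt T$. Then the optimal control is almost surely unique and of the form (1.2), and*

$$c\,\ln^m(T/\alpha)\le N(y_d)\le C\,\ln^m(T/\alpha)$$

*with probability at least $1-C\exp(-c\ln^{m+1}(T/\alpha))$.*

*Proof.* We have $\Lambda\le\ln(T/\alpha)+C$ and $L\ge\frac12\ln(T/\alpha)-C$. Apply Theorems 3.3 and 4.4. ∎

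The result also has a formulation for square integrable data which does not refer to a noise model. A Borel set in $Y$ is *prevalent* if some Borel probability measure gives full measure to each of its translates; cf. [14]. Prevalent sets are dense.

**COROLLARY 5.2.** *Assume $(\mathrm U_m)$ and $(\mathrm L_m)$. Fix $T\ge1$ and a sequence $0<\alpha_k\le1/k$. For a prevalent set of $y_d\in L^2(I\times\Omega_o)$, problem (1.1) has a unique solution of the form (1.2) for each $\alpha_k$, and its number of sources $N_k$ satisfies*

$$c\,|\ln\alpha_k|^m\le N_k\le C\,|\ln\alpha_k|^m\quad\text{for all sufficiently large }k.$$

*The constants depend only on the geometry.*

*Proof.* Take the $Y$-valued noise of Remark 2.3 with $s_0=3$ and $\sigma=1$. For every $y^\dagger\in Y$, both $\Lambda/|\ln\alpha_k|$ and $L/|\ln\alpha_k|$ tend to one. The failure probabilities in Theorems 3.3 and 4.4 are then at most $C\exp(-c\ln^2k)$ for large $k$, and hence summable. Consider the Borel set of data for which all active sets are finite and the stated bounds hold for large $k$. By Theorem 3.3 and the Borel–Cantelli lemma, it almost surely contains $y^\dagger+\xi$. ∎

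### 5.2. An exceptional desired state

Separation of $\Omega_c$ and $\Omega_o$ alone does not imply (1.2), so an exceptional set of data cannot be avoided.

**PROPOSITION 5.3.** *Let $\Omega$ be a ball, $\Omega_c$ a concentric closed ball, and $\Omega_o$ a concentric shell with closure in $\Omega\setminus\Omega_c$. For $y_d=1$ and all sufficiently small $\alpha>0$, no solution of (1.1) has finite support.*

*Proof.* Since $G>0$ for $t>0$, we have $K_x^*y_d\ne0$. By (2.9), the zero control is not optimal for small $\alpha$. Suppose that $\bar u$ is a solution with finite support. Every rotation of $\bar u$ is also a solution and so has the same observation. By Lemma 2.2 it equals $\bar u$. By Lemma 2.5, $\operatorname{supp}\bar u$ is then a nonempty, finite, rotation invariant subset of a sphere, which is impossible. ∎

## Appendix A. Kernel and covering estimates

*Proof of Lemma 2.1.* The kernel lies between zero and the free heat kernel. For $t\ge\frac12$, the identity

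$$G(t,z,x)=\big(e^{(t-1/2)\Delta}G(\tfrac14,\cdot,x),\,G(\tfrac14,\cdot,z)\big)_{L^2(\Omega)}$$

and the positivity of the first Dirichlet eigenvalue give $G\le Ce^{-ct}$. Near $A_1\times A_2$ we therefore have $G\le Ce^{-c|t|}$ for all $t$, and $G\to0$ uniformly as $t\downarrow0$. In this region the extended kernel solves the heat equation $2\partial_tG=\Delta_{(z,x)}G$ in $2d$ space variables for all $t\in\mathbb R$.

On a parabolic cylinder of radius $\rho$, the gradient of a solution at the top center is bounded by $C/\rho$ times its supremum [10, section 2.3]. Applying this $n$ times with radius $\rho/n$ bounds the spatial derivatives of order $n$ by $C(Cn/\rho)^ne^{-c|t|}$. Since $n^n\le e^nn!$ and $\partial_t^jG=\Delta_x^jG$, we obtain (2.1). ∎

In the remaining proofs we use that the unit ball of an $n$-dimensional normed space has an $\varepsilon$-net with at most $(3/\varepsilon)^n$ elements for $\varepsilon\le1$.

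*Proof of Lemma 3.2.* By (2.2), the maps $\omega\mapsto K_{\Theta_i(\omega)}K^*_{\Theta_i(\omega)}\in\mathcal L(Z',Z)$ are analytic, with bounds independent of $T$. Divide the parameter cubes into a fixed number of subcubes on which the Taylor polynomials of degree less than $k$ have error at most $C2^{-k}$. Their coefficients span a space $\mathcal V_k$ of dimension at most $Ck^m$.

The distance to $\mathcal V_k$ is a seminorm. Hence every Gramian in question lies within $C2^{-k}$ of $\mathcal V_k$, and its norm is at most $C$. For $k$ of order $|\ln\varepsilon|$, the set is covered by $(C/\varepsilon)^{Ck^m}$ balls of radius $\varepsilon/2$. We select one Gramian from each ball that meets the set. ∎

*Proof of Lemma 4.3.* Divide $I$ into $C_1k\lceil T\rceil$ equal intervals, of length $\delta\le1/(C_1k)$, where $C_1$ is a large integer. Let $P_k$ be the orthogonal projection of $L^2(I)$ onto the piecewise polynomials of degree less than $k$. Its rank is at most $CTk^2$.

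For $z\in\Omega_o$ and $x\in\Omega_c$, Taylor's formula and (2.1) show that $\tau\mapsto G(t-\tau,z,x)$ differs from such a piecewise polynomial by at most

$$C^{1+2k}\frac{(2k)!}{k!}\,\delta^k\,e^{-c|t-\tau|}\le C2^{-k}e^{-c|t-\tau|}.$$

By Young's inequality, $\|K_x(v-P_kv)\|\le C2^{-k}\|v\|_I$. Moreover, $x\mapsto K_x$ is Lipschitz continuous on $\Omega_c$ by (2.2). Take $k$ of order $|\ln\varepsilon|$, and choose $c\varepsilon$-nets in $\Omega_c$ and in the unit ball of the range of $P_k$. This gives a cover by at most $(C/\varepsilon)^{d+CTk^2}$ balls of radius $\varepsilon$. ∎
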